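# The Approximability of Booking Feasibility in Passive Gas Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding the feasibility of a booking in the European entry-exit gas market is coNP-hard. We determine, up to polylogarithmic factors, the tolerance with which it can be decided in passive networks under the Weymouth law. Let $k$ be the number of entries and exits. Let $\kappa$ be the length of the union of the potential-bound intervals divided by the length of their intersection, which we assume to be positive. We compute in polynomial time a single booking-compliant nomination whose potential range is within a factor $O(\log^4 k)$ of the worst case. If this nomination is feasible, then so is the whole booking scaled down by $O(\sqrt\kappa\log^2 k)$. For planar networks, a randomized variant achieves $O(\sqrt{\kappa\log k})$. Conversely, in general networks some tolerance of order $\sqrt\kappa$ is coNP-hard to achieve. The reason is that the maximum potential-difference between two prescribed nodes cannot be approximated within any factor unless P = NP. We also show that booking feasibility is strongly coNP-hard, even if all nodes have the same potential bounds.

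## 1. Introduction

In the European entry-exit gas market, traders book capacities at the entries and exits of a network. They may later nominate any balanced loads within these capacities. The transmission system operator has to be able to transport every such nomination. Validating a booking therefore means validating infinitely many nominations, each governed by nonlinear physics; see [12] for the practical background and [18] for a survey of potential-based flows.

Labbé, Plein, and Schmidt [13] show that a booking in a passive network is feasible if and only if, for each pair of nodes, the maximum potential-difference (MPD) respects the potential bounds. This yields polynomial-time algorithms for linear potential functions and, in the nonlinear case, for trees [13] and for a single cycle [14]. For general networks, there are hierarchies of polynomial optimization problems [4] and exact methods that solve nonconvex worst-case problems [21]. Neither comes with a polynomial running time.

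Thürauf [20] proves that the feasibility of a booking (FB) is coNP-hard, by a reduction from Partition. The gap in this reduction can be exponentially small in the input length. It is thus compatible even with a fully polynomial approximation scheme. Thürauf asks whether the problem is hard in the strong sense, and proposes to approximate MPD in order to decide FB up to a tolerance. We are not aware of an earlier polylogarithmic guarantee, or of any constant-factor inapproximability result, for the nonlinear model on general graphs.

Our contribution is the following. We show that MPD for a prescribed pair of nodes cannot be approximated at all unless P = NP. Nevertheless, the maximum over *all* pairs has a polylogarithmic approximation. Together, these results determine the achievable tolerance for FB up to a factor $O(\log^2 k)$. Here, tolerance $\tau$ means that we either prove a booking $b$ infeasible or prove $b/\tau$ feasible. The parameter $\kappa\ge1$ measures how much the potential bounds vary, and it equals 1 if they are the same at all nodes.

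| Problem | General graphs | Fixed excluded minor (randomized) | Hardness in general graphs |
|---|---|---|---|
| MPD, prescribed pair | – | – | every factor |
| MPD, maximum over all pairs | $O(\log^4k)$ | $O(\log k)$ | some constant $>1$ |
| Tolerance for FB | $O(\sqrt\kappa\log^2k)$ | $O(\sqrt{\kappa\log k})$ | $\max\{1+c,\,c\sqrt\kappa\}$, constant $c>0$ |

The guarantees do not depend on the magnitudes of the bookings or of the pipe coefficients. If the total entry and exit capacities agree, we also show that simulating $O(\log^2k)$ adaptively and randomly chosen nominations gives tolerance $O(\sqrt\kappa\log^{3/2}k)$ with high probability.

We use several ideas from other areas.

- Bounding potentials by following level sets until their volume doubles is known for linear resistor networks; see Alev et al. [2].
- The "pockets" of Section 4 are a variant of Maz'ya's isocapacitary constants; see [9] for the $p$-Laplacian on graphs.
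- Our linear program adapts the spreading constraints of Bansal et al. [5] for small-set expansion. Its rounding uses region growing [15] and padded decompositions [8, 11].
- The simulation-based procedure is a cut-matching game [10, 17] with matrix multiplicative weights [3].

What is new is the reduction of the worst case over a booking to these objects, the relaxation and rounding for the nonlinear energy, and the hardness construction.

Section 2 states the problems, and Section 3 collects basic observations. The algorithms are given in Section 4 and the hardness results in Section 5. We conclude in Section 6.

## 2. Problem Description

We use the model of [13, 20]. Let $G=(V,A)$ be a weakly connected directed graph with $n$ nodes. The nodes are partitioned into entries $V_+$, exits $V_-$, and inner nodes, on which $\sigma_u$ equals $1$, $-1$, and $0$, respectively. Entries and exits are called *terminals*, and $k\ge2$ is their number.

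A *booking* is a vector $b\in\mathbb Q^V_{\ge0}$ that vanishes at inner nodes. The set of *$b$-compliant nominations* is
$$N(b)=\{\ell\in\mathbb R^V: 0\le\ell\le b,\ \sigma^\top\ell=0\}.$$
We are given rational coefficients $\Lambda_a>0$ and rational bounds $0<\pi_u^-\le\pi_u^+$. A nomination $\ell$ is *feasible* if flows $q$ and potentials $\pi$ exist with
$$\sum_{a\in\delta^{\rm out}(u)}q_a-\sum_{a\in\delta^{\rm in}(u)}q_a=\sigma_u\ell_u,\qquad u\in V,\tag{1a}$$
$$\pi_u-\pi_v=\Lambda_aq_a|q_a|,\qquad a=(u,v)\in A,\tag{1b}$$
$$\pi_u^-\le\pi_u\le\pi_u^+,\qquad u\in V.\tag{1c}$$
A booking is *feasible* if every $\ell\in N(b)$ is feasible.

System (1a), (1b) always has a solution. Its flow is the unique minimizer of $\frac13\sum_a\Lambda_a|q_a|^3$ subject to (1a), and its potentials are unique up to a common shift [16, 18]. Let $\varphi_{uv}(b)$ be the maximum of $\pi_u-\pi_v$ over $\ell\in N(b)$. Computing this value is the problem MPD. By [13, Theorem 10], $b$ is feasible if and only if
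$$\varphi_{uv}(b)\le\pi_u^+-\pi_v^-\quad\text{for all }u,v\in V.\tag{2}$$

**Definition 2.1.** The *potential range* of a nomination is $R(\ell)=\max_u\pi_u-\min_u\pi_u$. We set
$$\Phi(b)=\max_{\ell\in N(b)}R(\ell)=\max_{u,v\in V}\varphi_{uv}(b).$$

Multiplying a nomination by $\theta\ge0$ multiplies its potential-differences by $\theta^2$. Hence $\Phi(\theta b)=\theta^2\Phi(b)$, and likewise for $\varphi_{uv}$.

**Definition 2.2.** Let $W_\cup=\max_u\pi^+_u-\min_u\pi^-_u$ and $W_\cap=\min_u\pi_u^+-\max_u\pi_u^-$. If $W_\cap>0$, the *spread* of the potential bounds is $\kappa=W_\cup/W_\cap$.

If $W_\cap<0$, not even the zero nomination is feasible. We assume $W_\cap>0$ whenever $\kappa$ is used. The following is immediate.

**Observation 2.3.** If $R(\ell)>W_\cup$, then $\ell$ is infeasible. If $\Phi(b)\le W_\cap$, then $b$ is feasible.

For $\tau\ge1$, we study the following problem.

> **Feasibility of a Booking with Tolerance $\tau$ ($\tau$-FB).**
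> *Input:* A network with potential bounds and a booking $b$.
> *Task:* Return a true statement among "$b$ is infeasible" and "$b/\tau$ is feasible".

For $\tau=1$, this is FB.

## 3. Notations and Basic Observations

Let $c_a=\Lambda_a^{-1/2}$ be the *conductance* of arc $a$, and let $\psi(x)=\operatorname{sgn}(x)\sqrt{|x|}$. Then (1b) reads $q_a=c_a\psi(\pi_u-\pi_v)$, and
$$|\psi(x)-\psi(x')|\le\sqrt{2|x-x'|}.\tag{3}$$
Every $\pi\in\mathbb R^V$ defines a flow in this way. We write $\operatorname{div}\pi$ for its vector of net outflows. Part (a) of the next lemma is the usual comparison principle; cf. [22].

**Lemma 3.1.** Let $\pi,\pi'\in\mathbb R^V$ have flows $q,q'$.

(a) Let $U\subsetneq V$. If $\operatorname{div}\pi\le\operatorname{div}\pi'$ on $U$ and $\pi\le\pi'$ outside $U$, then $\pi\le\pi'$ on $V$.

(b) For all $a\in A$, we have $|q_a-q_a'|\le\|\operatorname{div}\pi-\operatorname{div}\pi'\|_1$.

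*Proof.* Let $S=\{v:\pi_v-\pi'_v>\theta\}$. Each arc between $S$ and its complement carries strictly more flow out of $S$ under $\pi$ than under $\pi'$. These excesses sum to $\sum_{v\in S}(\operatorname{div}\pi-\operatorname{div}\pi')_v$.

For (a), take $\theta=0$. Then $S\subseteq U$, so the sum is nonpositive, and connectivity forces $S=\emptyset$. For (b), if $q_a\ne q'_a$, choose $\theta$ such that $S$ separates the ends of $a$. □

For $S\subseteq V$, put $b^\pm(S)=\sum_{v\in S\cap V_\pm}b_v$. We abbreviate $b^+(\{v:f_v=1\})$ by $b^+(f=1)$, and similarly for other conditions. Let $B^\pm=b^\pm(V)$ and $B=\min\{B^+,B^-\}$.

We assume $B>0$, since otherwise $N(b)=\{0\}$. Replacing each $b_v$ by $\min\{b_v,B\}$ changes neither $N(b)$ nor $B$. In Section 4, we may therefore assume
$$B\le B^\pm\le kB.\tag{4}$$
Negating $q$ and $\pi$ exchanges the roles of entries and exits and preserves potential ranges. We refer to this as *symmetry*.

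The *energy* of $f\in\mathbb R^V$ is
$$E(f)=\sum_{a=(u,v)\in A}c_a|f_u-f_v|^{3/2}.$$
A function of small energy yields a nomination of large range.

**Lemma 3.2.** Let $f\in[0,1]^V$ and $0<m\le\min\{b^+(f=0),\,b^-(f=1)\}$. Let $\ell\in N(b)$ inject a total of $m$, only at entries with $f=0$, and withdraw only at exits with $f=1$. Then $R(\ell)\ge(m/E(f))^2$.

*Proof.* By (1a) and (1b), $\sum_a\Lambda_a|q_a|^3=\sum_v\sigma_v\ell_v\pi_v\le mR(\ell)$. By (1a) and Hölder's inequality,
$$m=\sum_{a=(u,v)}q_a(f_v-f_u)\le\Big(\sum_a\Lambda_a|q_a|^3\Big)^{1/3}E(f)^{2/3}\le(mR(\ell))^{1/3}E(f)^{2/3}.\qquad\square$$

We also need a standard clustering tool.

**Lemma 3.3.** Let $d$ be the undirected shortest-path distance in $G$ for nonnegative rational arc lengths. Let $\Delta>0$, and let $U$ be a set of exits with positive bookings. For some $\beta=O(\log k)$ with $\beta\ge1$, we can compute in polynomial time disjoint subsets of $U$ such that

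- each has diameter at most $\Delta$,
- any two are at distance more than $\Delta/\beta$, and
- their total booking is at least $b^-(U)/2$.

If $G$ excludes a fixed minor, then $\beta=O(1)$ can be achieved in expected polynomial time.

*Proof.* Let $\beta=2\lceil\log_{3/2}(4k)\rceil$. Discard the nodes of $U$ with booking below $b^-(U)/(4k)$. This loses at most a quarter of the booking.

Pick a remaining node and grow a closed ball around it among the remaining nodes, in steps of $\Delta/\beta$. Stop at the first radius for which the next step increases the booking by a factor of at most $3/2$. This radius is at most $\Delta/2$. Output the ball, remove it together with the next shell, and repeat. We keep at least $\frac23\cdot\frac34=\frac12$ of the booking.

For a fixed excluded minor, there are a constant $\beta$ and a polynomial-time samplable partition into parts of diameter at most $\Delta$ with the following property [8, 11]: for each node, its closed ball of radius $\Delta/\beta$ lies inside its part with probability at least $3/4$. Keep the nodes of $U$ for which this happens, grouped by part. By Markov's inequality, they carry half of the booking with probability at least $1/2$. Repeat until they do. □

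## 4. Approximation

The potential range is a nonlinear function of the nomination, and the loads of different terminals cannot be treated by superposition. We first bound $\Phi(b)$ in terms of energies. We then approximate the resulting energy problem by linear programming.

### 4.1. Pockets

Let $J=\lceil3\log_2k\rceil$.

**Definition 4.1.** Let $z\in\{2^{-j}B^-:1\le j\le J\}$. A function $f\in[0,1]^V$ is an *exit pocket of size $z$* if
$$b^-(f=1)\ge z,\qquad b^-(f>0)\le2z,\qquad b^+(f>0)\le B^+/2.$$
*Entry pockets* are defined by exchanging $+$ and $-$. The *value* of a pocket of size $z$ is $(\min\{2z,B\}/E(f))^2$. Let $\Gamma$ be the supremum of the values of all pockets.

Lemma 3.2 and symmetry give $\Gamma\le4\Phi(b)$. We prove an approximate converse.

Terminals with very small bookings need a separate treatment. Call a terminal *heavy* if $b_v\ge B/k^2$ and *light* otherwise. Let $\ell^+$ be the nomination in which every light entry injects its full booking and one exit of largest booking withdraws the total. This total is at most $B/k$, while that exit has booking at least $B/k$. So the exit is heavy and $\ell^+\in N(b)$. Define $\ell^-$ symmetrically.

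**Lemma 4.2.** We have $\Phi(b)\le R(\ell^+)+R(\ell^-)+4J\,\Gamma$.

*Proof.* Let $\pi$ be the potentials of some $\ell\in N(b)$. Let $\theta_0$ and $\theta_1$ be the smallest and the largest potential of a heavy terminal.

The set $U=\{v:\pi_v>\theta_1\}$ contains no heavy terminal. Hence $\sigma_v\ell_v\le\sigma_v\ell_v^+$ on $U$. Let $\pi'$ be the potentials of $\ell^+$, shifted to have minimum $\theta_1$. Lemma 3.1 (a) gives $\pi\le\pi'\le\theta_1+R(\ell^+)$. By symmetry, $\pi\ge\theta_0-R(\ell^-)$. It remains to prove $\theta_1-\theta_0\le4J\Gamma$.

For an arc $a$, let $I_a$ be the interval between the potentials of its ends, so that $|q_a|=c_a|I_a|^{1/2}$. Consider a level $\theta\in(\theta_0,\theta_1)$ that is not the potential of a node. It splits $V$ into an upper and a lower side, each containing a heavy terminal. The flow across the level is
$$F(\theta)=\sum_{a:\,\theta\in I_a}|q_a|.$$
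It equals the net injection of the upper side and the net withdrawal of the lower side. Thus $F(\theta)\le B$, and $F(\theta)\le\max\{b^+(S),b^-(S)\}$ for either side $S$.

We claim that there are a side $S_\theta$ and a size $z$ such that $F(\theta)\le2z$ and the indicator function of $S_\theta$ is an exit or entry pocket of size $z$. Choose a side $S_\theta$ with $b^+(S_\theta)\le B^+/2$.

- If $b^-(S_\theta)\ge B^-/2$, we have an exit pocket of size $z=B^-/2$, and $F(\theta)\le B\le2z$.
- Otherwise, both $b^\pm(S_\theta)\le B^\pm/2$. The larger of these two bookings, say $x$, satisfies $x\ge F(\theta)$ and $x\ge B/k^2$. By (4), $2^{-J}B^\pm\le B/k^2$. So there is a size $z$ of the corresponding type with $z\le x\le2z$.

This proves the claim.

Make the same choice for all levels between two consecutive node potentials. Classify the levels by the side (upper or lower), the type of pocket, and the size. There are at most $4J$ classes. Let $T$ be a nonempty class with size $z$. It is a finite union of open intervals. With $|\cdot|$ denoting Lebesgue measure, define
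$$f_v=\frac{|\{\theta\in T:v\in S_\theta\}|}{|T|}.$$
The sets $S_\theta$, $\theta\in T$, are nested. The smallest is $\{f=1\}$ and the largest is $\{f>0\}$. Hence $f$ is a pocket of size $z$. Moreover,
$$E(f)=\sum_a c_a\frac{|I_a\cap T|^{3/2}}{|T|^{3/2}}\le\frac{\sum_a|q_a|\,|I_a\cap T|}{|T|^{3/2}}=\frac{\int_TF(\theta)\,d\theta}{|T|^{3/2}}\le\frac{\min\{2z,B\}}{|T|^{1/2}}.$$
So $|T|$ is at most the value of $f$, and thus at most $\Gamma$. Summing over the classes finishes the proof. □

### 4.2. A Linear Relaxation and Its Rounding

By symmetry, it suffices to treat exit pockets. Fix a size $z$, set $L=2n+2$, and choose rationals $\hat c_a\in[c_a,2c_a]$. We use variables $y_v\in[0,1]$ and $x_{uv}=x_{vu}\ge0$ with $x_{vv}=0$. For $a=(u,v)$, we write $x_a=x_{uv}$. The relaxation minimizes $\sum_a\hat c_ax_a$ subject to
$$x_{uv}\le\frac Li\,x_{uw}+\frac Lj\,x_{wv},\qquad u,v,w\in V,\ \ i,j\in\mathbb Z_{>0},\ \ i^2+j^2\le L^2,\tag{5a}$$
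$$\sum_{v\in V_-}b_vy_v\ge z,\tag{5b}$$
$$\sum_{w\in V_-}b_w\max\{0,y_v-x_{vw}\}\le2z\,y_v,\qquad v\in V,\tag{5c}$$
$$\sum_{w\in V_+}b_w\max\{0,y_v-x_{vw}\}\le\tfrac12B^+y_v,\qquad v\in V.\tag{5d}$$
With auxiliary variables for the maxima, this is a linear program of polynomial size. We denote its optimal value by $\mathrm{OPT}$.

**Lemma 4.3.** If $f$ is an exit pocket of size $z$, then (5) is feasible and $\mathrm{OPT}\le2E(f)$.

*Proof.* Let $x_{uv}=|f_u-f_v|^{3/2}$, and let $y$ be the indicator function of $\{f=1\}$. For $g,h>0$ with $g^2+h^2\le1$, Hölder's inequality gives
$$x_{uv}^{2/3}\le x_{uw}^{2/3}+x_{wv}^{2/3}\le(x_{uw}/g+x_{wv}/h)^{2/3}(g^2+h^2)^{1/3}.$$
This implies (5a). If $y_v=1$, the maxima in (5c) and (5d) are at most 1 and vanish when $f_w=0$. If $y_v=0$, they all vanish. So (5b)–(5d) follow from Definition 4.1. □

Constraints (5a) say that $x^{2/3}$ is almost a metric.

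**Lemma 4.4.** Let $(x,y)$ be optimal for (5). Choose rational arc lengths $\lambda_a\in[2x_a^{2/3},4x_a^{2/3}]$, and let $d$ be the resulting undirected shortest-path distance. Then
$$d(u,v)^{3/2}\ge x_{uv}\ \text{ for all }u,v\in V,\qquad\sum_ac_a\lambda_a^{3/2}\le8\,\mathrm{OPT}.$$

*Proof.* The second inequality is immediate. For the first, fix $u,v,w$ and let $s=x_{uw}^{2/3}+x_{wv}^{2/3}$. If $s>0$, choose
$$i=\big\lfloor(L-2)x_{uw}^{1/3}/\sqrt s\big\rfloor+1,\qquad j=\big\lfloor(L-2)x_{wv}^{1/3}/\sqrt s\big\rfloor+1.$$
Then $\sqrt{i^2+j^2}\le L-2+\sqrt2<L$, and (5a) gives
$$x_{uv}\le\tfrac L{L-2}\,s^{3/2}=(1+\tfrac1n)\,s^{3/2}.$$
If $s=0$, the same bound follows with $i=j=1$. Induction along a simple path $P$ from $u$ to $v$ now yields
$$x_{uv}^{2/3}\le(1+\tfrac1n)^{2n/3}\sum_{a\in P}x_a^{2/3}\le2\sum_{a\in P}x_a^{2/3}\le\sum_{a\in P}\lambda_a.\qquad\square$$

**Lemma 4.5.** Let $\beta$ be as in Lemma 3.3. If (5) is feasible, we can compute a rational $f\in[0,1]^V$ with
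$$b^-(f=1)\ge z/48,\qquad b^+(f=0)\ge B^+/4,\qquad E(f)=O(\beta^{3/2})\,\mathrm{OPT}.$$
The running time is polynomial, apart from at most $k$ calls of Lemma 3.3.

*Proof.* We use $(x,y)$, $\lambda$, and $d$ from Lemma 4.4. Call $S\subseteq V$ *small* if $b^-(S)\le3z$ and $b^+(S)\le\frac34B^+$. Note that $V$ is not small.

*Step 1: Radii.* Let $\rho_v$ be the minimum of 1 and the least radius at which the closed ball around $v$ is not small. Comparing nested balls shows $|\rho_u-\rho_v|\le d(u,v)$.

If $y_v>0$, every $w$ with $d(v,w)^{3/2}\le y_v/3$ satisfies $y_v-x_{vw}\ge\frac23y_v$. By (5c) and (5d), these nodes form a small set. Hence $\rho_v^{3/2}\ge y_v/3$ for all $v$.

For integers $h\ge0$, let $U_h$ consist of the exits with $b_v>0$ and $2^{-h-1}<\rho_v\le2^{-h}$. By (5b),
$$\sum_h2^{-3h/2}\,b^-(U_h)\ge z/3.$$
Keep only the even or only the odd $h$, whichever contribute at least $z/6$. The two partial sums have rational squares and can be compared exactly.

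*Step 2: Disjoint bumps.* Apply Lemma 3.3 with $\Delta=2^{-h}/4$ to each nonempty $U_h$ that we kept. For each resulting cluster $X\subseteq U_h$, define
$$\omega_X=2^{-3h/2}\le1,\qquad f^X_v=\max\{0,\,1-8\beta\,2^h\,d(v,X)\}.$$
Every node in the support $\{f^X>0\}$ is at distance less than $2^{-h}/(8\beta)$ from $X$. The support thus lies in a ball of radius $\frac382^{-h}$ around any $v\in X$. Since $\frac382^{-h}<\rho_v$, the support is small.

The supports are pairwise disjoint. For clusters with the same $h$, this follows from their separation. For different $h$, note that $\frac382^{-h}<\rho_w<\frac982^{-h}$ on the support of $f^X$. These intervals are disjoint for different $h$ of the same parity.

Each arc therefore meets at most two supports. Along an arc $a$, the function $f^X$ changes by at most $8\beta2^h\lambda_a$. Lemmas 3.3 and 4.4 give
$$\sum_X\omega_XE(f^X)\le Q:=16\,(8\beta)^{3/2}\,\mathrm{OPT},\qquad\sum_X\omega_X\,b^-(X)\ge z/12.\tag{6}$$

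*Step 3: Selection.* Compute rationals $\hat E_X\in[E(f^X),2E(f^X)]$ and sort the clusters by increasing ratio $\hat E_X/b^-(X)$. Take the shortest prefix with total booking at least $z/24$. It exists by (6), since $\omega_X\le1$.

The last cluster of the prefix and all later clusters together satisfy $\sum\omega_Xb^-(X)\ge z/24$. By (6), the ratio of that last cluster is therefore at most $48Q/z$. The prefix has total booking at most $z/24+3z\le4z$. Hence its total energy is at most $192Q$.

Start with each cluster of the prefix as its own group. Merge two groups whenever the union of their supports has entry booking at most $\frac34B^+$. At most two groups remain, because three would have total entry booking above $\frac98B^+$. One of the groups has $\sum b^-(X)\ge z/48$.

Let $f$ be the pointwise maximum of the functions $f^X$ in this group. Then $b^-(f=1)\ge z/48$, $b^+(f=0)\ge B^+/4$, and $E(f)\le\sum E(f^X)\le192Q$. □

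**Theorem 4.6.** For every passive network and booking $b$, we can compute in polynomial time a rational nomination $\ell^*\in N(b)$ and a rational $\hat R\in[R(\ell^*)/2,R(\ell^*)]$ such that
$$\Phi(b)\le\alpha\,R(\ell^*),\qquad\alpha=O(\log^4k).$$
For networks that exclude a fixed minor, $\alpha=O(\log k)$ can be achieved in expected polynomial time.

*Proof.* For each size $z$ for which (5) is feasible, apply Lemma 4.5. Then apply Lemma 3.2 with $m=\min\{2z,B\}/96$. By Lemma 4.3, the range of the resulting nomination is at least $\Omega(\beta^{-3})$ times the value of every exit pocket of size $z$.

Do the same for entry pockets, and add $\ell^+$ and $\ell^-$ to the list. By Lemma 4.2, one of these at most $2J+2$ nominations has range $\Omega(\Phi(b)/(J\beta^3))$.

It remains to estimate each range within a factor of 2 and to return the nomination with the largest estimate. Let $q$ be the flow of a nonzero nomination $\ell$. For every $q'$ satisfying (1a), optimality of $q$ gives
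$$\tfrac13\sum_a\Lambda_a(|q'_a|^3-|q_a|^3)\ge\tfrac16\sum_a\Lambda_a|q_a'-q_a|^3.$$
Thus the ellipsoid method [7] computes $q$, and hence $R(\ell)$, to absolute accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. This suffices because $R(\ell)\ge\min_a\Lambda_a\cdot(\max_v\ell_v/|A|)^2$. □

**Corollary 4.7.** Let the potential bounds have spread $\kappa$. If the single nomination $\ell^*$ is feasible, then the booking $b/\sqrt{\alpha\kappa}$ is feasible. Moreover, $\tau$-FB can be solved in polynomial time for some $\tau=O(\sqrt\kappa\log^2k)$. For a fixed excluded minor, it can be solved in expected polynomial time for some $\tau=O(\sqrt{\kappa\log k})$.

*Proof.* We use Observation 2.3. If $\ell^*$ is feasible, then $\Phi(b)\le\alpha W_\cup$, and so $\Phi(b/\sqrt{\alpha\kappa})\le W_\cap$. For $\tau$-FB, compare $\hat R$ with $W_\cup$. If $\hat R>W_\cup$, then $\ell^*$ shows that $b$ is infeasible. Otherwise, $\Phi(b)\le2\alpha W_\cup$, and $b/\sqrt{2\alpha\kappa}$ is feasible. □

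### 4.3. Balanced Bookings

If $B^+=B^-$, a flow simulator can replace the linear program. The next result counts calls to an oracle that returns the flows of a nomination. The remaining computations use real arithmetic.

**Theorem 4.8.** Let $B^+=B^-$. There is a randomized procedure that queries $O(\log^2k)$ nominations in $N(b)$ such that, with probability at least $1-1/k$, one of them has range $\Omega(\Phi(b)/\log^3k)$. In this event, if all queried nominations are feasible, then $b/\tau$ is feasible for some $\tau=O(\sqrt\kappa\log^{3/2}k)$.

*Proof.* Let $\mathcal H$ be the space of functions $g$ on $\{v:b_v>0\}$ with $\sum_vb_vg_v=0$. We equip it with the inner product $\langle g,h\rangle=\sum_vb_vg_vh_v$. Besides $\ell^+$ and $\ell^-$, we query two nominations in each of $M=\Theta(\log^2k)$ rounds. Let $\bar R$ be the largest range among all queries.

*One round.* Given $g\in\mathcal H$, let $\theta$ be a $b$-weighted median of $g$. Split $b=b^{\rm up}+b^{\rm lo}$ into nonnegative vectors of total weight $B$ each, supported on $\{g\ge\theta\}$ and $\{g\le\theta\}$, respectively. Let $\ell$ agree with $b^{\rm up}$ on entries and with $b^{\rm lo}$ on exits. Since $B^+=B^-=B$, both $\ell$ and $b-\ell$ are balanced. We query both.

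Decompose the two acyclic flows into paths $P$ that follow the flow direction [1, Theorem 3.5]. Let $P$ run from $u_P$ to $v_P$ and carry flow $q(P)$. Define the self-adjoint operator $\mathcal L$ on $\mathcal H$ by
$$\langle h,\mathcal Lh\rangle=\sum_Pq(P)\,(h_{u_P}-h_{v_P})^2.$$
The paths with an end at $v$ carry a total flow of $b_v$, so $0\preceq\mathcal L\preceq2I$. The ends of each path lie on opposite sides of $\theta$, so
$$\langle g,\mathcal Lg\rangle\ge\sum_vb_v(g_v-\theta)^2\ge\|g\|^2.$$

The potential drops $|I_a|$ along a path sum to at most $\bar R$. For any $f\in\mathbb R^V$, Hölder's inequality thus gives
$$|f_{u_P}-f_{v_P}|^{3/2}\le\bar R^{1/2}\sum_{a=(u,v)\in P}\frac{|f_u-f_v|^{3/2}}{|I_a|^{1/2}}.$$
We sum over the paths of both nominations and use $|q_a|=c_a|I_a|^{1/2}$ to obtain
$$\sum_Pq(P)\,|f_{u_P}-f_{v_P}|^{3/2}\le2\bar R^{1/2}E(f).\tag{7}$$

*Choice of $g$.* Let $\mathcal L_i$ be the operator of round $i$, and let $Y_i=\exp(-\frac12\sum_{j<i}\mathcal L_j)$. In round $i$, we draw $g$ from the centered Gaussian distribution with covariance $Y_i/\operatorname{tr}Y_i$.

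By the Paley–Zygmund inequality, $\|g\|^2\ge1/2$ with probability at least $1/12$. For a suitable constant $C$, the inequalities $(g_u-g_v)^2\le C\log k\cdot\mathbb E(g_u-g_v)^2$ hold for all pairs with probability at least $23/24$. Call a round *good* if both events occur. This has conditional probability at least $1/24$. In a good round,
$$\frac{\operatorname{tr}(Y_i\mathcal L_i)}{\operatorname{tr}Y_i}\ge\frac{\langle g,\mathcal L_ig\rangle}{C\log k}\ge\frac1{2C\log k}.$$
In every round, the Golden–Thompson inequality and $e^{-x}\le1-x/2$ on $[0,1]$ give
$$\operatorname{tr}Y_{i+1}\le\operatorname{tr}Y_i-\tfrac14\operatorname{tr}(Y_i\mathcal L_i).$$
Choose the constant in $M$ large enough. By a Chernoff bound, at least $M/48$ rounds are good with probability at least $1-1/k$. Then $\operatorname{tr}Y_{M+1}\le k\exp(-M/(384C\log k))$, which implies
$$\frac1M\sum_{i=1}^M\mathcal L_i\succeq\Omega(1/\log k)\,I.\tag{8}$$

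*Bounding $\Gamma$.* Let $f$ be a pocket of size $z$. By Schoenberg's theorem [19], there are Euclidean vectors $\xi_v$ with $\|\xi_u-\xi_v\|^2=|f_u-f_v|^{3/2}$. Center them with respect to $b$. Their weighted variance is
$$\frac1{4B}\sum_{u,v}b_ub_v|f_u-f_v|^{3/2}\ge z/4.$$
Applying (8) to each coordinate and then (7), we obtain $z=O(\log k)\,\bar R^{1/2}E(f)$. Hence $\Gamma=O(\log^2k)\,\bar R$, and Lemma 4.2 gives $\Phi(b)=O(\log^3k)\,\bar R$. The last claim follows from Observation 2.3. □

## 5. Hardness

We now show that the factor $\sqrt\kappa$ is necessary. We build a network with two nodes $s$ and $t$ such that $\pi_s$ can exceed $\pi_t$ if a given graph has a large independent set, and never does if all its independent sets are noticeably smaller.

By [6], there is a rational constant $\delta\in(0,1)$ for which the following is NP-hard. Given a graph $H$ of maximum degree 3 on a set $I$ of $N$ vertices and an integer $K\le N$, distinguish between two cases:

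- *Yes:* $H$ has an independent set of size $K$.
- *No:* every independent set of $H$ has size at most $K-\delta N$.

We may assume $K\ge2N/3$. To this end, add $2N$ isolated vertices, increase $K$ accordingly, and divide $\delta$ by 3.

Let $\mathcal C$ be the family consisting of the edges of $H$ and of $4-\deg(i)\ge1$ copies of $\{i\}$ for each $i\in I$. Every vertex lies in exactly four members of $\mathcal C$, and $|\mathcal C|\le4N$. We set
$$\gamma=(\delta/30)^2,\qquad\zeta=\gamma/56,\qquad\eta=\zeta/220,\qquad D=8K-|\mathcal C|-\gamma N>0.$$

The network $G(H)$ has an entry $e_i$ with booking 5 for each $i\in I$ and a single exit $o$ with booking $5N$. Its inner nodes are $s$, $t$, and $v_j$ for $j\in\mathcal C$. The arcs are as follows.

| Arc | $(e_i,v_j)$, $i\in j$ | $(e_i,t)$ | $(v_j,s)$ | $(v_j,o)$ | $(t,o)$ | $(s,o)$ |
|---|---|---|---|---|---|---|
| Conductance | $\eta$ | $\eta$ | $\eta$ | $1$ | $\sqrt2K$ | $\eta D$ |

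Each coefficient $\Lambda_a=c_a^{-2}$ is a ratio of integers that are polynomially bounded in $N$.

Given a nomination, normalize $\pi_o=0$. All potentials are then nonnegative by Lemma 3.1 (a). We write
$$x_i=\ell_{e_i}/5,\quad X=\sum_{i\in I}x_i,\quad x(j)=\sum_{i\in j}x_i,\quad y_j=\sqrt{\pi_{v_j}},\quad u=\sqrt{2\pi_t}.$$
The flow on $(v_j,o)$ is $y_j$, and the flow on $(t,o)$ is $Ku$.

**Lemma 5.1.** We have $\Phi(b)\le C_0:=100+\eta^{-2}$.

*Proof.* Let $w$ have the largest potential among the nodes that are not entries, and suppose $\pi_w>0$. Then $w\ne s$, since otherwise $s$ would have outflow but no inflow.

Only entries with potential above $\pi_w$ send flow into $w$. All five flows at such an entry are outgoing, so each is at most 5. Hence $y_j\le10$ if $w=v_j$, and $Ku\le5N$ if $w=t$. In both cases, $\pi_w\le100$.

Finally, each entry has an arc with flow at most $x_i\le1$. Its potential is thus at most $100+\eta^{-2}$. □

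The next lemma shows that each entry splits its load almost evenly.

**Lemma 5.2.** Every nomination satisfies
$$\sum_{j\in\mathcal C}|y_j-x(j)|+|Ku-X|\le110\,\eta X.$$

*Proof.* Conservation at $o$ gives $\sum_jy_j+Ku\le5X$. The five neighbors of $e_i$ have potentials in $[0,m_i^2]$, where $m_i=u+\sum_{j\ni i}y_j$. By (3), the five flows leaving $e_i$ differ from each other by at most $2\eta m_i$. Their mean is $x_i$, so each differs from $x_i$ by at most $2\eta m_i$. Since
$$\sum_im_i\le Nu+2\sum_jy_j\le10X,$$
these deviations sum to at most $100\eta X$.

The flow from $v_j$ into $s$ is at most $\eta y_j$. The total inflow of $s$ is therefore at most $5\eta X$, and the absolute flows on its arcs sum to at most $10\eta X$. Conservation at $t$ and at the nodes $v_j$ completes the proof. □

For a nonzero nomination, Lemma 5.2 implies $u>0$. Dividing all loads by $u$ gives a *normalized* nomination, which has $u=1$ and $\pi_t=1/2$. It need not be $b$-compliant, but Lemma 5.2 does not use compliance. For a normalized nomination, the lemma gives $X\le2K\le2N$ and hence
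$$\sum_j|y_j-x(j)|+|K-X|\le\zeta N.\tag{9}$$

Conservation at $s$ says that $\pi_s$ is the zero of the strictly decreasing function
$$S(\theta)=\sum_{j\in\mathcal C}\psi(2y_j^2-2\theta)-D\,\psi(2\theta).$$
Thus $\pi_s>\pi_t$ if and only if $S(1/2)>0$. Define
$$p(y)=2y-1-\psi(2y^2-1),\qquad P=\sum_jp(y_j).$$
Then $S(1/2)=2\sum_jy_j-8K+\gamma N-P$. By (9) and $\sum_jx(j)=4X$, we obtain
$$|S(1/2)-(\gamma N-P)|\le8\zeta N.\tag{10}$$

The key property of the Weymouth law is that $p$ is nonnegative and vanishes exactly at 0 and 1. Let $r(y)=\min\{y,|y-1|\}$ be the distance of $y\ge0$ from $\{0,1\}$.

**Lemma 5.3.** For $y\ge0$, we have $0\le p(y)\le5r(y)$ and $r(y)\le2p(y)+\sqrt{p(y)}$.

*Proof.* For $y\le1/\sqrt2$, we have $p(y)=2y-1+\sqrt{1-2y^2}$. Hence
$$r(y)\le2y(1-y)\le p(y)\le2y\le5r(y).$$
For $y\ge1/\sqrt2$, we have $r(y)=|y-1|$ and
$$p(y)=\frac{2(y-1)^2}{2y-1+\sqrt{2y^2-1}},\qquad0\le\sqrt{2y^2-1}\le2y-1.$$
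Together with $r\le2y-1\le1+2r$, this gives $r^2/(1+2r)\le p\le2r$. Finally, $r^2\le p+2pr$ implies $r\le2p+\sqrt p$. □

**Lemma 5.4.** In the Yes case, $\varphi_{st}(b)\ge\gamma_0:=\gamma^2/4096$.

*Proof.* Let $x$ be the indicator vector of an independent set of size $K$. The corresponding nomination is $b$-compliant, and Lemma 5.2 gives $u\ge1/2$.

After normalization, exactly $4K$ of the values $x(j)$ equal $X/K$, and the others are zero. Hence $\sum_jr(x(j))\le4|X-K|$. Since $r$ is 1-Lipschitz, (9) gives $\sum_jr(y_j)\le4\zeta N$. Thus $P\le20\zeta N$, and (10) yields
$$S(1/2)\ge(\gamma-28\zeta)N=\gamma N/2.$$
In particular, $\pi_s>\pi_t$. By (3) and $|\mathcal C|+D\le8N$,
$$\gamma N/2\le S(1/2)-S(\pi_s)\le16N\sqrt{\pi_s-\pi_t}.$$
So $\pi_s-\pi_t\ge\gamma^2/1024$. Undoing the normalization loses a factor of at most 4. □

**Lemma 5.5.** In the No case, $\varphi_{st}(b)=0$.

*Proof.* The zero nomination gives $\varphi_{st}(b)\ge0$. Suppose that some nomination has $\pi_s>\pi_t$, and normalize it. By (10), $P\le2\gamma N$. Lemma 5.3, the Cauchy–Schwarz inequality, and (9) give
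$$Z:=\sum_jr(x(j))\le2P+\sqrt{4NP}+\zeta N\le(4\gamma+\sqrt{8\gamma}+\zeta)N.$$
Let $I_0=\{i:x_i\ge2/3\}$. We have $x_i\le1+r(x_i)$ for $i\in I_0$ and $x_i\le2r(x_i)$ otherwise. All singletons belong to $\mathcal C$, so
$$|I_0|\ge X-2Z\ge K-\zeta N-2Z.$$
Each edge $j$ inside $I_0$ has $r(x(j))\ge1/3$. There are thus at most $3Z$ such edges. Deleting one end of each leaves an independent set of size at least
$$K-\zeta N-5Z\ge K-(21\gamma+15\sqrt\gamma)N>K-\delta N.$$
This contradicts the No case. □

Lemmas 5.1, 5.4, and 5.5 prove the following.

**Theorem 5.6.** There are absolute constants $\gamma_0,C_0>0$ such that it is NP-hard to distinguish $\varphi_{st}(b)\ge\gamma_0$ from $\varphi_{st}(b)=0$. This holds for networks with a single exit, with $\Phi(b)\le C_0$, and with all data given as ratios of polynomially bounded integers. In particular, unless P = NP, MPD has no polynomial-time approximation within any multiplicative factor.

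We finally transfer this gap to the feasibility of a booking.

**Theorem 5.7.** There is an absolute constant $c>0$ such that, for every rational $\kappa\ge1$, the problem $\tau$-FB with $\tau=\max\{1+c,\,c\sqrt\kappa\}$ is coNP-hard on instances of spread at most $\kappa$. Moreover, FB is strongly coNP-hard even if all nodes have the same potential bounds.

*Proof.* We give two reductions. In each, $b$ is feasible in the No case and $b/\tau$ is infeasible in the Yes case. We use the one that gives the larger value of $\tau$.

*Tolerance $c\sqrt\kappa$.* Give every node of $G(H)$ the interval $[1,1+2C_0]$, except that
$$\pi_s^+=1+C_0+C_0/\kappa,\qquad\pi_t^-=1+C_0-C_0/\kappa.$$
The spread is $\kappa$. For every pair other than $(s,t)$, the right-hand side of (2) is at least $C_0$, so (2) holds by Lemma 5.1. For $(s,t)$, the right-hand side is $2C_0/\kappa$.

In the No case, $b$ is therefore feasible. In the Yes case, $\varphi_{st}(b/\tau)\ge\gamma_0/\tau^2$. Hence $b/\tau$ is infeasible whenever $\tau^2<\gamma_0\kappa/(2C_0)$.

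*Tolerance $1+c$ with identical bounds.* Add an entry $s'$ and an exit $t'$, each with booking $\varepsilon\le1$. Attach them by arcs $(s',s)$ and $(t,t')$ with coefficient $C_0/\varepsilon^2$. The potential drop on each new arc lies in $[0,C_0]$, and it equals $C_0$ at full load.

Compare a nomination of the new network with the nomination of $G(H)$ that has the same loads at the entries $e_i$. The net injections into $G(H)$ differ by at most $3\varepsilon$ in the 1-norm. By Lemma 3.1 (b), each arc flow in $G(H)$ changes by at most $3\varepsilon$. All flows are at most $6N$ in absolute value. So each potential-difference in $G(H)$ changes by at most $36nN\varepsilon\max_a\Lambda_a$, where $n$ and the maximum refer to $G(H)$. We choose a polynomially bounded integer $1/\varepsilon$ for which this is at most $\gamma_0/4$.

In the No case, every potential-difference in the new network is at most $2C_0+\gamma_0/4$. For the pair $(s',t')$, this follows from Lemma 5.5. For any other pair, at most one new arc contributes positively, and it follows from Lemma 5.1.

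In the Yes case, use the nomination of Lemma 5.4 and load $s'$ and $t'$ fully. This gives $\pi_{s'}-\pi_{t'}\ge2C_0+3\gamma_0/4$.

Give all nodes the interval $[1,\,1+2C_0+\gamma_0/4]$. Then $b$ is feasible in the No case. In the Yes case, $b/\tau$ is infeasible whenever $\tau^2<(8C_0+3\gamma_0)/(8C_0+\gamma_0)$. All numbers are ratios of polynomially bounded integers, which proves strong coNP-hardness. □

## 6. Conclusion

For passive networks under the Weymouth law, the best tolerance with which bookings can be validated in polynomial time lies between $\Omega(\sqrt\kappa)$ and $O(\sqrt\kappa\log^2k)$, unless P = NP. Up to polylogarithmic factors, the variation of the potential bounds thus determines how well the problem can be approximated. The pairwise problems in characterization (2) cannot be approximated, but their maximum can, and a single nomination witnesses the estimate. Theorem 5.7 also answers the question of [20] about strong hardness, and it rules out a pseudo-polynomial algorithm unless P = NP.

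Several questions remain open. For identical potential bounds, the best tolerance lies between a constant larger than 1 and $O(\log^2k)$. Our hardness instances are not planar, so we do not know whether planar networks admit an approximation scheme. We have not optimized the constants, and the practical quality of the computed nominations is untested. Finally, our proofs do not cover compressors or control valves.
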